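# The best first-order estimate for normal cones to infinite intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an intersection $\mathcal A=\bigcap_i\varphi_i^{-1}(C_i)$ of arbitrarily many constraints in a Banach space $X$. The maps $\varphi_i$ are uniformly strictly differentiable at $\bar x$, with uniformly bounded derivatives. Each $C_i$ is closed and is either convex or contained in a finite-dimensional target space. Under a qualification condition, the basic normal cone $N(\bar x;\mathcal A)$ lies in a cone, generally nonconvex, computed from the values and derivatives at $\bar x$. For separable $X$, this cone is attained by some family with the same values and derivatives. If the condition fails, some such family has $N(\bar x;\mathcal A)=X^*$. This extends a theorem of Seidman and supplies the version for nonconvex polyhedral cones that he conjectured. For polyhedral constraints on a compact metric index set, with derivative onto the continuous functions, we compute $N(\bar x;\mathcal A)$ exactly.

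**Key words:** Basic normal cone, infinite intersection, disjunctive constraints, constraint qualification.

**AMS subject classifications.** 49J52, 49J53, 90C34.

## 1 Introduction

First-order conditions for minimizing a smooth function over a set $\mathcal A$ are useful only when we can estimate the basic normal cone $N(\bar x;\mathcal A)$. We study this cone for
$$\mathcal A=\bigcap_{i\in I}\{x:\varphi_i(x)\in C_i\},\tag{1}$$
where the index set $I$ is arbitrary.

Seidman [13, Theorem 3.1] treated $C_i=[0,\infty)$. His functions are differentiable, with derivatives equicontinuous at $\bar x$ and of norm one there. His qualification condition asks for $\omega,\sigma>0$ and a unit vector $x_*$ such that
$$\langle\varphi_i'(\bar x),x_*\rangle\ge\sigma\quad\text{whenever }\varphi_i(\bar x)\le\omega.\tag{2}$$
The conclusion is
$$N(\bar x;\mathcal A)\subset\bigcap_{\omega>0}N(0;\mathcal B^\omega),\qquad \mathcal B^\omega=\{x:\langle\varphi_i'(\bar x),x\rangle\ge0\text{ whenever }\varphi_i(\bar x)\le\omega\}.\tag{3}$$

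The closest later result is due to Mordukhovich and Nghia [7, Theorem 4.2]. They obtain an equality, assume only uniform strict differentiability, and allow an additional equation with surjective derivative. In both papers the sets $C_i$ are convex, and so is the normal cone. For nonsmooth data in Asplund spaces there are upper estimates by weak-* limits of finite sums of subgradients or normals [8, 10]. Other intersection rules for infinite systems are given in [9].

In [13, Remark 4.5], Seidman conjectured that his theorem has a counterpart for nonconvex polyhedral cones $C_i$ of bounded dimension and with a bounded number of faces. He left its form open. The two obvious candidates both fail. In the following examples $\bar x=0$ and
$$P_*=\{z\in\mathbb R^2:\max(z_1,z_2)\ge0\},$$
so that $N(0;P_*)$ is the union of the two negative half-axes.

**Example 1.1.** One cannot simply linearize the constraints. In $\mathbb R^3$, require
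$$(x_1+x_3^2,\;x_2)\in P_*,\qquad (x_1,\;x_2+x_3^2)\in P_*.$$
The linearized set is $P_*\times\mathbb R$, which has interior. Near $(-s^2,-s^2,s)$, $s\neq0$, the constraints read $x_1+x_3^2\ge0$ and $x_2+x_3^2\ge0$, so $(-1,-1,-4s)$ is normal there. Hence $(-1,-1,0)$ lies in $N(0;\mathcal A)$, but not in $N(0;P_*\times\mathbb R)$.

**Example 1.2.** Nor can one add the normal cones of the individual constraints. In $\mathbb R^2$, require $x+(t,-t)\in P_*$ for $|t|\le1$. Only the constraint $t=0$ is active at $0$. Near $0$, however, $\mathcal A=\{x_1+x_2\ge0\}$, and its normal $(-1,-1)$ is not in $N(0;P_*)$.

We therefore ask for the smallest set that contains $N(\bar x;\mathcal A)$ for all uniformly strictly differentiable families with prescribed values and derivatives at $\bar x$. Theorem 3.1 answers this under the hypotheses of Section 2. Its upper estimate, and the necessity of its qualification condition, hold in every Banach space. Attainment of the upper estimate is proved for separable spaces.

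Corollaries 4.1 and 4.2 give the conjectured extension, with no bound on dimensions or faces, and recover (3) and the limiting-normal formula of [7]. Theorem 4.4 evaluates the estimate for polyhedral constraints on compact index sets. Under a surjectivity assumption it gives an equality for sets that need not be normally regular.

Several ideas are borrowed. Our qualification condition is a primal condition modelled on Gfrerer's first-order criterion for metric subregularity [3], whose sharpness he also proved by perturbation. Directional estimates of normal cones in finite dimensions are developed in [1]. Restriction to finite-dimensional subspaces is Ioffe's method [4]. A convexification like that in Theorem 4.4 was found in Lebesgue spaces by Mehlitz and Wachsmuth [5].

## 2 Setting, notation, hypotheses

All spaces are real. We use the definitions of [6].

**Definition 2.1.** For $x\in\Omega$ and $\varepsilon\ge0$, the set $\hat N_\varepsilon(x;\Omega)$ consists of the functionals $\xi$ with
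$$\limsup_{y\to x,\ y\in\Omega\setminus\{x\}}\frac{\langle\xi,y-x\rangle}{\|y-x\|}\le\varepsilon .$$
We write $\hat N=\hat N_0$. The *basic normal cone* $N(x;\Omega)$ consists of the weak-* limits of sequences $\xi_k\in\hat N_{\varepsilon_k}(x_k;\Omega)$, where $x_k\to x$ in $\Omega$ and $\varepsilon_k\downarrow0$.

For convex $\Omega$, both $\hat N$ and $N$ are the normal cone of convex analysis. For closed $\Omega$ in finite dimensions, one may take $\varepsilon_k=0$.

Let $X\ne\{0\}$ be a Banach space, and translate so that $\bar x=0$. Write $U_\rho$ for the open ball of radius $\rho$ about $0$. The *first-order data* consist, for each $i\in I$, of a Banach space $Z_i$, a closed set $C_i\subset Z_i$, a point $\bar z_i\in C_i$ and a linear operator $T_i:X\to Z_i$. Throughout we assume
$$L:=\sup_i\|T_i\|<\infty,\qquad\text{and for each }i,\ \ \dim Z_i<\infty\ \text{ or }\ C_i\text{ is convex}.\tag{4}$$

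Let $Z$ be the Banach space of families $e=(e_i)$ with $\|e\|=\sup_i\|e_i\|<\infty$, and put $Tx=(T_ix)$. An element of $\bar z+Z$ is a *configuration*. Let $C$ be the set of configurations with $z_i\in C_i$ for all $i$. The distance from a configuration to $C$ is
$$D(z)=\sup_i d(z_i;C_i).$$

A family $\varphi=(\varphi_i)$, defined near $0$, is *admissible* for these data if
$$\varphi(x)=\bar z+Tx+r(x),\qquad r(0)=0,\qquad \gamma(\rho):=\operatorname{Lip}(r|_{U_\rho})\to0\ \text{ as }\rho\to0,\tag{5}$$
where $r$ takes values in $Z$. This is uniform strict differentiability at $0$. By the mean value theorem, it follows from the equicontinuity assumed in [13]. The set (1) is $\mathcal A=\varphi^{-1}(C)$.

In place of almost active indices we use *almost reachable configurations*:
$$W^\omega=\{z:\ \|z-\bar z-Tu\|<\omega\|u\|\text{ and }D(z)<\omega\|u\|\ \text{ for some }u\in U_\omega\setminus\{0\}\}.$$
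These sets are open, increase with $\omega$, and satisfy $\|z-\bar z\|<(L+\omega)\omega$ on $W^\omega$. The same $u$ must serve for all indices. Our *qualification condition* is:
$$\begin{gathered}\text{there are }\sigma,\omega>0\text{ such that for each }z\in W^\omega\setminus C\\ \text{some }v\in X\text{ satisfies }D(z+Tv)<D(z)-\sigma\|v\|.\end{gathered}\tag{6}$$
Corollary 4.2 gives a convenient sufficient condition, of which (2) is a special case.

Two cones enter the result. For $c\in C$, let
$$\mathcal B_c=\{v\in X:c+Tv\in C\}.$$
The first cone, $\mathcal N_0$, consists of the weak-* limits of sequences $\xi_k\in\hat N_{\varepsilon_k}(0;\mathcal B_{\bar z})$ with $\varepsilon_k\downarrow0$. [For reflexive $X$ this is just $\hat N(0;\mathcal B_{\bar z})$, since each $\hat N_\varepsilon$ is closed and convex.] The second is
$$\mathcal M=\bigcup_{R>0}\ \bigcap_{\omega>0}\operatorname{cl}^*M_R^\omega,$$
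where $\operatorname{cl}^*$ is weak-* closure and
$$M_R^\omega=\Big\{\sum_{i\in F}T_i^*\zeta_i:\ F\subset I\text{ finite},\ c\in C\cap W^\omega,\ \zeta_i\in\hat N(c_i;C_i),\ \sum_{i\in F}\|\zeta_i\|\le R\Big\}.\tag{7}$$
Both cones, and condition (6), depend only on the first-order data.

We will use Ekeland's principle [2] in the following form. Let $f$ be continuous and bounded below on a complete metric space. For each point $x$ and each $\lambda>0$ there is a point $x'$ that minimizes $f+\lambda d(\cdot,x')$ and satisfies $f(x')+\lambda d(x',x)\le f(x)$.

## 3 Main theorem

**Theorem 3.1.** *Let the first-order data satisfy (4).*

**(a)** *If (6) holds, then every admissible family satisfies*
$$N(0;\mathcal A)=\Big\{w^*\text{-}\lim\xi_k:\ \xi_k\in\hat N_{\varepsilon_k}(0;\mathcal B_{\varphi(x_k)}),\ \ \mathcal A\ni x_k\to0,\ \ \varepsilon_k\downarrow0\Big\}\tag{8}$$
*and*
$$\mathcal N_0\subset N(0;\mathcal A)\subset\mathcal N_0\cup\mathcal M.\tag{9}$$

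**(b)** *If (6) holds and $X$ is separable, then some admissible family has $N(0;\mathcal A)=\mathcal N_0\cup\mathcal M$.*

**(c)** *If (6) fails, then some admissible family has $N(0;\mathcal A)=X^*$.*

*If $X$ carries a Lipschitz $C^1$ bump function, as Hilbert spaces do, the families in (b) and (c) can be chosen with $r$ of class $C^1$.*

PROOF: Steps 1–3 prove (a), and Steps 4 and 5 prove (b) and (c).

*Step 1: an error bound.* Take $\sigma,\omega$ from (6), and put $\theta=\min\{\sigma/4,\omega/2\}$. Let $\rho\le\omega$, and let $s:U_\rho\to Z$ be $\theta$-Lipschitz with $s(0)=0$. Write
$$p_s(x)=D(\bar z+Tx+s(x)),\qquad \mathcal A_s=\{x\in U_\rho:p_s(x)=0\}.$$
We claim that
$$\theta\,d(x;\mathcal A_s)\le p_s(x)\qquad\text{for }\|x\|<\rho/2.\tag{10}$$

Since $0\in\mathcal A_s$, we may suppose that $p_s(x)<\theta\|x\|$. Apply Ekeland's principle to $p_s$ on the closed ball of radius $2\|x\|$ about $0$, with $\lambda=\sigma/2$. The resulting point satisfies
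$$p_s(x')\le p_s(x),\qquad\|x'-x\|\le 2p_s(x)/\sigma<\|x\|/2.$$
Put $z=\bar z+Tx'+s(x')$. Then
$$0<\|x'\|<\omega,\qquad\|s(x')\|<\omega\|x'\|,\qquad D(z)<\theta\|x\|\le\omega\|x'\|,$$
so $z\in W^\omega$.

Suppose that $z\notin C$, and take $v$ from (6). Then $\|v\|<D(z)/\sigma<\|x\|/4$, so $x'+v$ lies in the ball. Moreover
$$p_s(x'+v)\le D(z+Tv)+\theta\|v\|<p_s(x')-\tfrac\sigma2\|v\|,$$
contrary to the choice of $x'$. Hence $x'\in\mathcal A_s$, and (10) follows.

*Step 2: comparison with the affine systems.* Fix $\rho\le\omega$ with $\gamma(\rho)\le\theta/2$. For $\hat x\in\mathcal A\cap U_{\rho/2}$, define
$$\hat r(x)=\min\{1,\,2\|x\|/\|\hat x\|\}\;r(\hat x),$$
with $\hat r=0$ if $\hat x=0$. Step 1 applies to both $r$ and $\hat r$. For small $v$ we have
$$p_{\hat r}(\hat x+v)=D(\varphi(\hat x)+Tv),\qquad |p_r(\hat x+v)-p_{\hat r}(\hat x+v)|\le\hat\gamma\|v\|,$$
where $\hat\gamma=\gamma(\rho')$ for any $\rho'\in(\|\hat x\|,\rho]$. In particular, $\mathcal A_{\hat r}$ agrees near $\hat x$ with $\hat x+\mathcal B_{\varphi(\hat x)}$.

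Let $s$ be either of $r,\hat r$, and let $s'$ be the other. Suppose that $\xi\in\hat N_\varepsilon(\hat x;\mathcal A_s)$, with $0<\varepsilon\le\frac12$ and $\|\xi\|\le R$. For $y\in\mathcal A_s$ near $\hat x$,
$$\langle\xi,v\rangle\le2\varepsilon\|y-\hat x\|+R\|\hat x+v-y\|\le2\varepsilon\|v\|+(R+1)\|\hat x+v-y\|.$$
Take the infimum over $y$ and use (10). With $\Lambda=(R+1)/\theta$, we obtain for small $v$ the key inequality
$$\langle\xi,v\rangle\le2\varepsilon\|v\|+\Lambda p_s(\hat x+v)\le(2\varepsilon+\Lambda\hat\gamma)\|v\|+\Lambda p_{s'}(\hat x+v).\tag{11}$$
It follows that $\xi\in\hat N_{2\varepsilon+\Lambda\hat\gamma}(\hat x;\mathcal A_{s'})$.

Weak-* convergent sequences are bounded, and $\hat\gamma$ may be taken to tend to $0$ with $\hat x$. The two choices of $s$ therefore give the two inclusions in (8). Taking $x_k=0$ in (8) gives $\mathcal N_0\subset N(0;\mathcal A)$.

*Step 3: multipliers.* Suppose that $c\in C$ and that
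$$\langle\xi,v\rangle\le\varepsilon\|v\|+\Lambda D(c+Tv)\quad\text{for all small }v.\tag{12}$$
Let $E\subset X$ be a finite-dimensional subspace and let $\delta>0$. We claim that there are $c'\in C$, a finite set $F$, and $\zeta_i\in\hat N(c_i';C_i)$ for $i\in F$, such that
$$\|c'-c\|<\delta,\qquad\sum_F\|\zeta_i\|<\Lambda+\delta,\qquad\Big\|\Big(\xi-\sum_FT_i^*\zeta_i\Big)\Big|_E\Big\|<\varepsilon+\delta.\tag{13}$$

Let $V$ be a closed ball about $0$ in $E$ on which (12) holds. Let $\tau>0$ be smaller than its radius. The functions $v\mapsto d(c_i+T_iv;C_i)$ are $L$-Lipschitz and $V$ is compact. So there is a finite nonempty $F$ with
$$\Lambda D(c+Tv)\le\Lambda\max_{i\in F}d(c_i+T_iv;C_i)+\tau^2\qquad(v\in V).$$
Give $E\times\prod_FZ_i$ the maximum norm, and consider the convex function
$$q(v,y)=-\langle\xi,v\rangle+\varepsilon\|v\|+\Lambda\max_{i\in F}\|c_i+T_iv-y_i\|.$$
It is at least $-\tau^2$ on $V\times\prod_FC_i$, and it vanishes at $(0,(c_i)_{i\in F})$. Ekeland's principle gives $(v',y')$, within $\tau$ of that point, which minimizes
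$$\tilde q=q+\tau\|\cdot-(v',y')\|$$
on $V\times\prod_FC_i$. Note that $v'$ is interior to $V$ in $E$.

We next show that
$$(0,-\zeta)\in\partial\tilde q(v',y')\quad\text{for some }\zeta_i\in N(y_i';C_i),\ i\in F.\tag{14}$$
Collect $v$ and the finite-dimensional components of $y$ in a variable $w$. By (4), the remaining components $\tilde y$ range over a convex set $\tilde C$. The function $\psi(w)=\inf_{\tilde y\in\tilde C}\tilde q(w,\tilde y)$ is finite and convex. It has a local minimum at $w'$ on the closed set $S$, the product of $E$ and the finite-dimensional sets $C_i$.

By the finite-dimensional Fermat rule, some $g\in\partial\psi(w')$ satisfies $-g\in N(w';S)$, and this cone is the product of the normal cones of the factors [12, 8.15 and 6.41]. Now $(w',\tilde y')$ minimizes the continuous convex function $\tilde q(w,\tilde y)-\langle g,w\rangle$ subject only to $\tilde y\in\tilde C$. The convex Fermat rule gives (14).

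By convex subdifferential calculus, (14) yields $\eta_i\in Z_i^*$ with
$$\sum_F\|\eta_i\|\le\Lambda,\qquad\sum_F\|\zeta_i-\eta_i\|\le\tau,\qquad\Big\|\Big(\xi-\sum_FT_i^*\eta_i\Big)\Big|_E\Big\|\le\varepsilon+\tau.$$
For convex $C_i$ we have $\zeta_i\in\hat N(y_i';C_i)$. For finite-dimensional $Z_i$, this can be arranged by an arbitrarily small change of $y_i'$ and $\zeta_i$. Put $c_i'=y_i'$ for $i\in F$, and $c_i'=c_i$ otherwise. If $(1+L)\tau<\delta$, we obtain (13).

Now let $\bar\xi\in N(0;\mathcal A)$, with sequences $x_k,\xi_k,\varepsilon_k$ as in Definition 2.1. If $x_k=0$ infinitely often, Step 2 gives $\bar\xi\in\mathcal N_0$.

Otherwise, (5) shows that for each $\omega'>0$ we have $\varphi(x_k)\in C\cap W^{\omega'}$ for large $k$. By (11), each such $\xi_k$ satisfies (12) at $c=\varphi(x_k)$, with a fixed $\Lambda$ and with values of $\varepsilon$ tending to $0$. Since $W^{\omega'}$ is open, the sum in (13) belongs to $M^{\omega'}_{\Lambda+1}$ when $\delta$ is small. Also $\xi_k|_E\to\bar\xi|_E$ in norm. As $E$ is arbitrary, $\bar\xi\in\operatorname{cl}^*M^{\omega'}_{\Lambda+1}$. Thus $\bar\xi\in\mathcal M$, which proves (a).

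*Step 4: attainment.* Fix an $\ell$-Lipschitz function $\beta:X\to\mathbb R$ and $a\in(0,1)$ such that $\beta(x)=1$ for $\|x\|\le a$ and $\beta(x)=0$ for $\|x\|\ge1$. If $X$ has a Lipschitz $C^1$ bump, we can take $\beta$ of class $C^1$, by translating and dilating that bump and composing it with a real function.

We will use the following observation twice. Suppose that $0<\|u_{k+1}\|<\|u_k\|/4$. Suppose also that $r_k:X\to Z$ vanishes outside the ball of radius $\|u_k\|/2$ about $u_k$, and that $\operatorname{Lip}(r_k)\to0$. These balls are disjoint, so at most two of the $r_k$ contribute to a difference of two values of $r=\sum_kr_k$. Therefore
$$\gamma(\rho)\le2\sup\{\operatorname{Lip}(r_k):\|u_k\|<2\rho\}\to0,$$
and $r$ defines an admissible family. If each $r_k$ is $C^1$, so is $r$.

Let $X$ be separable, and let $(e_j)$ be dense in its unit ball. If $\mathcal M$ is empty, (b) follows from (9). Otherwise consider the weak-* compact metrizable sets
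$$H_R=\bigcap_\omega\operatorname{cl}^*M_R^\omega,\qquad R\in\mathbb N.$$
Choose a countable dense subset of each. List the pairs $(R,\eta)$, with $\eta$ in the chosen subset of $H_R$, as a sequence $(R_k,\eta_k)$ in which every pair occurs infinitely often.

Recursively choose a positive $\omega_k\le1/k$, with $\omega_k\le\|u_{k-1}\|/4$ for $k>1$, and then $\xi_k\in M_{R_k}^{\omega_k}$ such that
$$|\langle\xi_k-\eta_k,e_j\rangle|<1/k\qquad(j\le k).$$
Here $c^k$ denotes the configuration producing $\xi_k$ in (7), and $u_k$ is a vector witnessing $c^k\in W^{\omega_k}$. Set
$$r_k(x)=\beta\Big(\frac{2(x-u_k)}{\|u_k\|}\Big)\,(c^k-\bar z-Tu_k).\tag{15}$$
Then $\operatorname{Lip}(r_k)\le2\ell\omega_k$, so the resulting family is admissible.

For small $v$ we have $\varphi(u_k+v)=c^k+Tv$. Thus $u_k\in\mathcal A$. If also $u_k+v\in\mathcal A$, each of the finitely many terms of $\xi_k$ satisfies $\langle\zeta_i,T_iv\rangle\le o(\|v\|)$. Hence $\xi_k\in\hat N(u_k;\mathcal A)$.

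The $\xi_k$ with $R_k=R$ are bounded by $LR$, and every point of $H_R$ is the weak-* limit of a subsequence of them. So $\mathcal M\subset N(0;\mathcal A)$. Together with (9), this proves (b).

*Step 5: necessity of (6).* Suppose that (6) fails. Put $\sigma_k=1/k$. Recursively choose a positive $\omega_k\le a\sigma_k$, with $\omega_k\le\|u_{k-1}\|/4$ for $k>1$, and then $z^k\in W^{\omega_k}\setminus C$, with witness $u_k$, such that
$$D(z^k+Tv)\ge D(z^k)-\sigma_k\|v\|\qquad\text{for all }v\in X.\tag{16}$$
Put $\rho_k=D(z^k)/(2\sigma_k)$, so that $0<\rho_k<a\|u_k\|/2$. Choose $c^k\in C$ with $\|c^k-z^k\|\le2D(z^k)$, and set
$$r_k(x)=\beta\Big(\frac{2(x-u_k)}{\|u_k\|}\Big)(z^k-\bar z-Tu_k)+\beta\Big(\frac{x-u_k}{\rho_k}\Big)(c^k-z^k).$$
Since $\operatorname{Lip}(r_k)\le2\ell\omega_k+4\ell\sigma_k$, the resulting family is admissible.

We have $\varphi(u_k)=c^k\in C$. For $\|v\|=\rho_k$ we have $\varphi(u_k+v)=z^k+Tv$, which is not in $C$ by (16). Thus
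$$\mathcal A_k=\{x\in\mathcal A:\|x-u_k\|\le\rho_k\}$$
is nonempty, closed, bounded and relatively open in $\mathcal A$.

Given any $\xi\in X^*$, apply Ekeland's principle to $-\xi$ on $\mathcal A_k$ with $\lambda=1/k$. It gives $x_k\in\mathcal A_k$ with $\xi\in\hat N_{1/k}(x_k;\mathcal A)$. Since $x_k\to0$, we conclude that $\xi\in N(0;\mathcal A)$. ∎

## 4 Further remarks

We first record a coarser estimate, closer in form to (3) and to those of [8, 10]. Define $\widetilde M_R^\omega$ and $\widetilde{\mathcal M}$ like $M_R^\omega$ and $\mathcal M$, but with $c\in W^\omega$ replaced by $\|c-\bar z\|<\omega$. The points $c_i$ can then be chosen independently of one another. Also put
$$\mathcal B^\omega=\{x:\langle\zeta,T_ix\rangle\le0\ \text{ whenever }i\in I,\ z\in C_i,\ \|z-\bar z_i\|\le\omega,\ \zeta\in\hat N(z;C_i)\}.$$
For $C_i=[0,\infty)$ this is the cone in (3).

**Corollary 4.1.** *Assume (4) and (6). Every admissible family satisfies*
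$$N(0;\mathcal A)\subset\widetilde{\mathcal M}\subset\bigcap_{\omega>0}N(0;\mathcal B^\omega).\tag{17}$$
*If $T$ is not bounded below, then $\mathcal N_0\cup\mathcal M=\widetilde{\mathcal M}$. If every $C_i$ is convex, then*
$$N(0;\mathcal A)=\hat N(0;\mathcal A)=\widetilde{\mathcal M}=N(0;\mathcal B_{\bar z}).\tag{18}$$

PROOF: The first inclusion follows from (11) and (13), since $\varphi(x_k)\to\bar z$ whether or not $x_k=0$. The second holds because every element of $\widetilde M_R^\omega$ is nonpositive on the convex cone $\mathcal B^\omega$.

We always have $\mathcal M\subset\widetilde{\mathcal M}$, and $\mathcal N_0\subset\widetilde{\mathcal M}$ by (9) and (17). If $T$ is not bounded below, then $\bar z$ lies in every open set $W^\omega$, so $\widetilde{\mathcal M}\subset\mathcal M$.

Finally, let the $C_i$ be convex. For $v\in\mathcal B_{\bar z}$ and an element of $\widetilde M_R^\omega$,
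$$\sum_F\langle\zeta_i,T_iv\rangle=\sum_F\langle\zeta_i,\bar z_i+T_iv-c_i\rangle+\sum_F\langle\zeta_i,c_i-\bar z_i\rangle\le R\omega.$$
Thus $\widetilde{\mathcal M}\subset N(0;\mathcal B_{\bar z})=\hat N(0;\mathcal B_{\bar z})$. Step 2 at $\hat x=0$, where $\varepsilon$ and $\hat\gamma$ can be arbitrarily small, places this cone in $\hat N(0;\mathcal A)$. ∎

Now suppose that each $C_i$ is written as a union of convex sets $P_{ij}$. A nonconvex polyhedral cone is one example. A *branch* is a product $P=\prod_iP_{i,j(i)}$. The next hypothesis is Robinson's condition [11], imposed uniformly on the nearby branches.

**Corollary 4.2.** *Assume (4). Suppose there are $\sigma,\omega>0$ such that every branch $P$ containing a configuration within $\omega$ of $\bar z$ has the following property:*
$$\text{for each }e\in Z\text{ with }\|e\|\le\sigma\text{ there is }x\text{ with }\|x\|\le1\text{ and }\bar z+Tx+e\in P.\tag{19}$$
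*Then (6) holds. Consequently (8), (9) and (17) hold for every admissible family.*

PROOF: Let $z\notin C$ be close to $\bar z$. Choose $c\in C$ with $\|z-c\|\le2D(z)$, and a branch $P$ containing $c$. We may assume that $\|c-\bar z\|<\min\{\omega,\sigma/2\}$ and that $t:=2\|z-c\|/\sigma\le1$.

Apply (19) to $e=c-\bar z+(z-c)/t$. This gives $c+Tx+(z-c)/t\in P$. Taking a convex combination with $c$, we find $z+T(tx)\in P$. Since $\|tx\|\le4D(z)/\sigma$, condition (6) holds with $v=tx$ and constant $\sigma/5$. ∎

**Remark 4.3.** Condition (19) holds if each nearby branch contains the closed $\sigma$-ball about $\bar z+Tx_P$, for some $\|x_P\|\le1$. The vector $x_P$ may depend on the branch. This is the analogue of (2) for nonconvex polyhedral cones, and Corollary 4.2 is then the extension conjectured in [13].

For half-lines there is only one branch. Under (2), the choice $x=tx_*$ with $t=\min\{1,\omega/2\}$ gives $\bar z_i+T_ix\ge\min\{t\sigma,\omega/2\}$ for all $i$. So (17) contains Seidman's theorem.

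One may add an equation $h(x)=0$, with $h$ strictly differentiable at $0$, $h'(0)$ surjective and $h'(0)x_*=0$, as in [7]. To verify (19), fix a small $t$ and correct $tx_*$ by the open mapping theorem, taking $\|e\|$ sufficiently small. Then (18) gives the formula of [7, Theorem 4.2], whose right side is the normal cone to the affine system.

For nonconvex sets, (9) can be strictly sharper than (17). Take $X=\mathbb R^2$ and at least two indices, with $\bar z_i=0$, $T_i=\mathrm{Id}$ and $C_i=P_*$. Condition (19) holds, and $\widetilde{\mathcal M}$ is the whole negative quadrant. For $c\in W^\omega$, however, all the $c_i$ lie within $\omega|u|$ of a single $u\ne0$. For small $\omega$ they cannot meet both boundary half-axes of $P_*$. Since $\mathcal N_0=\{0\}$, we get $N(0;\mathcal A)\subset N(0;P_*)$ for every admissible family. Example 1.1 shows how one extra variable changes this. ∎

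We now evaluate $\widetilde{\mathcal M}$ for a compact metric index set $K$. Let $P\subset\mathbb R^d$ be a finite union of closed convex polyhedra, and let $Y=C(K;\mathbb R^d)$. Take $C_t=P$ for all $t\in K$, a function $\bar z\in Y$ with values in $P$, and a bounded operator $T:X\to Y$.

Put $Q(z)=\operatorname{co}N(z;P)$. Let $\mathcal Q\subset Y^*$ consist of the vector measures $\mu$ such that
$$\frac{d\mu}{d|\mu|}(t)\in Q(\bar z(t))\quad|\mu|\text{-a.e.},\qquad\mu(\{t\})\in N(\bar z(t);P)\quad\text{at each isolated }t\in K.$$

**Theorem 4.4.** *In this setting $\widetilde{\mathcal M}=T^*\mathcal Q$. Moreover:*

**(a)** *If (6) holds, then $N(0;\mathcal A)\subset T^*\mathcal Q$ for every admissible family. If in addition $X$ is separable and $T$ is not bounded below, equality holds for some admissible family with values in $Y$.*

**(b)** *If $T$ maps onto $Y$, then $N(0;\mathcal A)=T^*\mathcal Q$ for every admissible family with values in $Y$, whether or not (6) holds.*

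PROOF: We begin with the local geometry of $P$. Within some distance $\rho(z)>0$ of $z\in P$, the set $P$ agrees with $z+P_z$, where $P_z$ is its tangent cone. The cone $P_z$ is constant on each cell of the arrangement of hyperplanes defining $P$. So only finitely many cones $\hat N(z;P)$ and $N(z;P)$ occur, each on a Borel set. Furthermore,
$$N(z;P)=\bigcup\{\hat N(z+w;P):w\in P_z,\ |w|<\rho(z)\},\tag{20}$$
and $\hat N(z+sw;P)$ is independent of $s\in(0,1]$.

Each $\hat N(z;P)$ is finitely generated, and hence so is $Q(z)$. By Carathéodory's theorem, every $\zeta\in Q(z)$ is a nonnegative combination of linearly independent generators taken from a fixed finite list. There is therefore a constant $\kappa\ge1$ such that $\zeta$ is a finite sum of elements of $N(z;P)$ whose norms total at most $\kappa|\zeta|$.

Put $\mathcal A_Y=\{y\in Y:y(K)\subset P\}$. Let $\Delta_R^\omega$ be the set of finite sums $\sum\zeta_t\delta_t$ with
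$$\zeta_t\in\hat N(c_t;P),\qquad|c_t-\bar z(t)|<\omega,\qquad\sum|\zeta_t|\le R.$$
Then $\widetilde M_R^\omega=T^*\Delta_R^\omega$. By weak-* compactness, $\widetilde{\mathcal M}=T^*\Delta$, where $\Delta=\bigcup_R\bigcap_\omega\operatorname{cl}^*\Delta_R^\omega$. We shall prove that
$$\Delta=\mathcal Q=N(\bar z;\mathcal A_Y).\tag{21}$$

First let $\mu$ belong to $\Delta$ or to $N(\bar z;\mathcal A_Y)$. Fix $t_0\in K$, and put
$$z_0=\bar z(t_0),\qquad V=\{t:|\bar z(t)-z_0|<\rho(z_0)/2\}.$$
Let $w$ be in the polar cone $Q(z_0)^\circ$, and let $b\ge0$ be continuous with support in $V$. We claim that $\langle\mu,bw\rangle\le0$.

For $\mu\in\Delta$ this holds because, by (20), it holds on $\Delta_R^\omega$ for small $\omega$.

For $\mu\in N(\bar z;\mathcal A_Y)$, recall that the polar of the basic normal cone is the Clarke tangent cone [12, 6.28]. Given $p\in P_{z_0}$, there are thus $w_n\to w$ with $p/n+w_n/n\in P_{z_0}$. Hence $p+w\in P_{z_0}$. It follows that $y+sbw\in\mathcal A_Y$ for $y\in\mathcal A_Y$ near $\bar z$ and small $s>0$. Every $\varepsilon$-normal at such a $y$ is therefore at most $\varepsilon\|bw\|$ on $bw$, and the claim follows in the limit.

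Applying the claim to finitely many generators of $Q(z_0)^\circ$ gives $d\mu/d|\mu|\in Q(z_0)$ almost everywhere on $V$. Each of the finitely many level sets of $t\mapsto Q(\bar z(t))$ is covered by countably many such sets $V$, with $t_0$ in that level set. This proves the density condition.

At an isolated point $t_0$, the map $\nu\mapsto\nu(\{t_0\})$ is weak-* continuous. For small $\omega$ it sends $\Delta_R^\omega$ into $N(z_0;P)$. It also sends $\hat N_\varepsilon(y;\mathcal A_Y)$ into $\hat N_\varepsilon(y(t_0);P)$, since $y(t_0)$ can be varied alone. Thus $\mu\in\mathcal Q$ in both cases.

Conversely, let $\mu\in\mathcal Q$ and $k\ge1$. Partition the nonisolated points of $K$ into finitely many nonempty Borel sets of diameter less than $1/k$, on each of which $Q(\bar z(t))$ is constant. Add finitely many isolated singletons, so that the resulting sets $S_j$ cover $K$ up to $|\mu|$-measure $1/k$. Choose $t_j\in S_j$, and put $z_j=\bar z(t_j)$. Since $\mu(S_j)\in Q(z_j)$, we can write
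$$\mu(S_j)=\sum_l\zeta_{jl},\qquad\zeta_{jl}\in N(z_j;P),\qquad\sum_l|\zeta_{jl}|\le\kappa|\mu(S_j)|,$$
using a single term when $t_j$ is isolated. By (20) there are $w_{jl}\in P_{z_j}$ with $\zeta_{jl}\in\hat N(z_j+sw_{jl};P)$ for all small $s>0$.

Choose disjoint open neighborhoods $V_j$ of the $t_j$, of diameter less than $1/k$, on which $|\bar z-z_j|<\min\{1/k,\rho(z_j)\}$. Let $\chi_j:K\to[0,1]$ be continuous, supported in $V_j$, and equal to $1$ on an open neighborhood $V_j'$ of $t_j$. Choose distinct points $t_{jl}\in V_j'$; this is possible because $V_j'$ is infinite unless $t_j$ is isolated. Choose continuous $b_{jl}:K\to[0,1]$ with disjoint supports in $V_j'$ and $b_{jl}(t_{jl})=1$. For small $s>0$, put
$$y_k=\bar z-\sum_j\chi_j(\bar z-z_j)+s\sum_{j,l}b_{jl}w_{jl},\qquad\nu_k=\sum_{j,l}\zeta_{jl}\delta_{t_{jl}}.$$

At each point of $V_j$, the vector $y_k-z_j$ is a nonnegative multiple of $\bar z-z_j$ or of one $w_{jl}$, and it has norm less than $\rho(z_j)$. So $y_k\in\mathcal A_Y$, and $\|y_k-\bar z\|\le2/k$ if $s$ is small. Since $y_k(t_{jl})=z_j+sw_{jl}$, we have $\nu_k\in\hat N(y_k;\mathcal A_Y)$. Finally, $\|\nu_k\|\le\kappa\|\mu\|$, and uniform continuity of test functions gives $\nu_k\to\mu$ weak-*. Thus $\mu$ lies in both $\Delta$ and $N(\bar z;\mathcal A_Y)$, which proves (21).

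Part (a) now follows from Corollary 4.1 and Theorem 3.1(b). To keep the values in $Y$, carry out Step 4 with the configurations $y_k$ and multipliers $T^*\nu_k$ just constructed. This is allowed because $\bar z$ lies in each open set $W^\omega$, and it only replaces the bound $R$ by $\kappa R$.

For (b), use [6, Theorem 1.17]: if a map $f$ between Banach spaces is strictly differentiable at $x$ with surjective derivative, and $f(x)\in\Theta$, then $N(x;f^{-1}(\Theta))=f'(x)^*N(f(x);\Theta)$. Apply this to $\varphi$ and $\mathcal A_Y$. ∎

**Remark 4.5.** The extra hypotheses in Theorem 4.4(a) hold when $X$ is separable and infinite-dimensional and $T$ is compact. An example is the embedding of $H^2([0,1];\mathbb R^d)$ in $Y$. Since $[0,1]$ has no isolated points, the best first-order estimate under (6) is then convex, however nonconvex $P$ is.

In part (b) the set need not be normally regular. Take $K=[0,1]$, $X=Y$, $\varphi=\mathrm{Id}$ and $P=P_*$. Then $\hat N(0;\mathcal A)=\{0\}$, because $\mathcal A$ contains all pairs $(f,0)$ and $(0,f)$. Yet $N(0;\mathcal A)$ consists of all pairs of nonpositive measures. ∎

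**Remark 4.6.** Separability is used in Theorem 3.1(b) only to pass from weak-* closures to sequences, and we do not claim (b) without it. The best estimate can still be described in any Banach space. Under (4) and (6), the union of the cones $N(0;\mathcal A)$ over all admissible families consists of $\mathcal N_0$ together with the weak-* limits of sequences
$$\xi_k\in\hat N_{\varepsilon_k}(0;\mathcal B_{c^k}),\qquad c^k\in C\cap W^{\omega_k},\qquad\varepsilon_k,\omega_k\downarrow0.$$
One inclusion follows from (8). For the other, pass to a subsequence whose witnesses satisfy $\|u_{k+1}\|<\|u_k\|/4$, and use (15). The resulting set $\mathcal A$ agrees with $u_k+\mathcal B_{c^k}$ near $u_k$. ∎
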